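# Spectral Matrices of Multi-Index Models: Information-Theoretic Limits and a Sharp Reconstruction Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods for multi-index models compress $n$ samples in dimension $d$ into label-weighted covariance matrices and then extract eigenvectors. Existing optimality results compare one choice of weights with another. We ask how much information survives the compression: what can an arbitrary estimator achieve if it is given $m$ such matrices exactly, together with all the labels? Let $n/d\to\delta$. For non-degenerate weights and $\delta>\lceil m/2\rceil$, we show that no estimator, whatever its running time, exceeds an explicit overlap. For a single index, this is the overlap of the best spectral estimator. For any number of indices, it vanishes up to the threshold of approximate message passing. The condition on $\delta$ is sharp for every even $m\ge4$: if $\delta<K$, then $2K$ matrices determine every sample up to sign. For one explicit link function, the optimal overlap drops from one to zero as the sample size *increases* past $Kd$.

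## 1 Introduction

In a multi-index model, the response depends on a high-dimensional feature vector through a few linear projections:
$$y_i=q(W^\top a_i,\varepsilon_i),\qquad i\in[n].\tag{1}$$
Here $a_i\sim\mathcal N(0,I_d)$, the link $q$ is known, and the goal is to estimate the column span of $W\in\mathbb R^{d\times p}$. We work in the regime where $n/d\to\delta$ and $p$ is fixed.

A spectral method has two stages. It first compresses the data into one or more *spectral matrices*
$$D_\ell=\frac1n\sum_{i=1}^n\mathcal T_\ell(y_i)\,a_ia_i^\top,\qquad \ell\in[m],\tag{2}$$
and it then computes leading eigenvectors. For $m=1$, Kovačević, Zhang and Mondelli [KZM25] characterize these eigenvectors and find the preprocessing function with the smallest weak recovery threshold $\delta_c$. Eigenvectors of a block matrix built from several $D_\ell$ reach the possibly smaller threshold $\delta_{\rm AMP}$ of approximate message passing (AMP) [DDM+25, KMP26].

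These works optimize the first stage and keep the second fixed. This paper asks: *is the information that spectral methods miss lost when the matrices are formed, or only when eigenvectors are taken?*

Either answer is plausible. The matrices have order $d^2$ exact real entries, which is a constant fraction of the size of the dataset, while the signal has only $pd$. Their joint law also depends on all of $q$, whereas the limiting overlaps of their eigenvectors depend only on a conditional second moment. We find that both answers occur, and that they are separated by a sharp threshold.

**Main contributions.**

1. For $\delta>\lceil m/2\rceil$, we bound the overlap of every measurable function of $(D_1,\dots,D_m,y)$. For $p=1$, nothing beats the top eigenvector of one well-chosen matrix. For general $p$, weak recovery is information-theoretically impossible when $\delta\le\delta_{\rm AMP}$.
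2. We show that this condition cannot be relaxed for even $m\ge4$. Just below the threshold, the same matrices can determine the signal exactly.
3. We identify the reason for the barrier. Above the threshold, the spectral matrices are *exactly* those of a second dataset, whose law is within relative entropy $o(n)$ of a Gaussian spiked covariance model.

## 2 Related work

**Multi-index models.** Label-weighted covariance matrices underlie principal Hessian directions [Li92], sliced average variance estimation [CW91] and likelihood-based dimension reduction [CF09]. The last work postulates a conditionally Gaussian model like (5) below, which here arises as a conclusion. The limits of inference from the full data are studied in [BKM+19, AMB+18]. The threshold $\delta_{\rm AMP}$ is computed in [TDD+24]. Lower bounds for first-order methods [CMW20], statistical queries and low-degree polynomials [DPLB24] restrict the computation. Ours restricts only the input.

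**Spectral estimators.** For $p=1$, the asymptotics are due to [LL20], the optimal threshold to [MM19], and the optimal overlap to [LAL19]. In special cases, [MM19] matches the spectral threshold with a lower bound for the full data, but no such match holds for general links. For $p>1$, [KZM25] shows that $\delta_c=\delta_{\rm AMP}$ when the conditional second moments commute. Krzakala, Mergny and Piccolo [KMP26] prove that $\delta_{\rm AMP}$ is the best outlier threshold among all matrix-valued preprocessing maps. To our knowledge, none of these results constrains other uses of the matrices (2). The closest in spirit are the bounds of [MRZ15] for arbitrary tests based on eigenvalues, and the information-theoretic limits of multi-view spiked Wigner models [BR20, YSL26], where the views have independent Gaussian noise.

**Tensor decomposition.** The matrices (2) form a $d\times d\times m$ tensor with $n$ rank-one terms. Our reconstruction procedure is the classical matrix pencil method for a Vandermonde factor (see, e.g., [SD13]), and we claim no novelty for it. Our main random matrix estimate concerns a part of the Terracini Jacobian [Van17] of this decomposition, in the regime where it is surjective.

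## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the nuclear norm. The Euclidean norm of a vector, a matrix or a tuple of matrices is $|\cdot|$. The space of real symmetric $d\times d$ matrices is $\mathrm{Sym}_d$. The relative entropy between the laws of $X$ and $X'$ is $\mathrm{KL}(X\,\|\,X')$. The symbol $\lesssim$ hides constants independent of $n,d$, and "w.h.p." means with probability tending to one. We use standard bounds on the extreme singular values of Gaussian and sub-Gaussian matrices [Ver18].

**The model.** Let $s\sim\mathcal N(0,I_p)$ and $y=q(s,\varepsilon)\in\mathbb R$, and define
$$C(y)=\mathbb E[ss^\top\mid y],\qquad E(y)=C(y)-I_p .$$
We also write $y$ for the vector of all labels, and $A\in\mathbb R^{n\times d}$ for the matrix with rows $a_i^\top$.

- **(A1)** $W$ is uniform on $\{W:W^\top W=I_p\}$, $A$ has i.i.d. $\mathcal N(0,1)$ entries, the $\varepsilon_i$ are i.i.d., and all three are independent.
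- **(A2)** $p$ and $m$ are fixed, and $n/d\to\delta\in(0,\infty)$.
- **(A3)** $\mathbb E\log\det C(y)>-\infty$.

Correlations between the signals can be absorbed into $q$. Assumption (A3) holds whenever $I(s;y)<\infty$, because Gaussians maximize entropy. For $p=1$ it holds for every link, since $\mathbb E\log C(y)\ge\mathbb E\log s^2$.

**Preprocessing.** We make two assumptions on $\mathcal T=(\mathcal T_1,\dots,\mathcal T_m):\mathbb R\to\mathbb R^m$.

- **(A4)** $\mathcal T$ has bounded variation.
- **(A5)** $\mathbb P(\langle c,\mathcal T(y)\rangle=0)=0$ for every nonzero $c\in\mathbb R^m$.

## 4 Main results

For a $p\times p$ matrix $B\succeq0$, let
$$\Gamma(B)=\mathbb E\big[E(y)\,(I+BC(y))^{-1}B\,E(y)\big].$$
The equation $B=\delta\,\Gamma(B)$ has a largest positive semidefinite solution $B^*$ (Lemma C.1). Set
$$Q^*=B^*(I+B^*)^{-1}\prec I,\qquad \delta_{\rm AMP}^{-1}=\sup_{B\succeq0,\ |B|=1}\mathbb E\operatorname{tr}\big(BE(y)BE(y)\big).\tag{3}$$
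The second formula is the threshold of [TDD+24], in the form derived in the appendix of [KZM25].

**Theorem 1.** *Assume (A1)–(A5) and $\delta>\lceil m/2\rceil$. Let $\widehat W\in\mathbb R^{d\times p}$ be any measurable function of $(D_1,\dots,D_m,y)$ with $\|\widehat W\|\le1$. Then, for every unit vector $v\in\mathbb R^p$,*
$$\limsup_{d\to\infty}\ \mathbb E\,|\widehat W^\top Wv|^2\le v^\top Q^*v.\tag{4}$$
*If in addition $\delta\le\delta_{\rm AMP}$, then $Q^*=0$, so $\widehat W^\top W\to0$ in probability.*

For $p=1$ and $\delta>\delta_{\rm AMP}$, the number $B^*$ solves $\delta\,\mathbb E[(C-1)^2/(1+BC)]=1$. Hence $Q^*$ is the optimal squared overlap of a top eigenvector found in [LAL19, Theorem 1]. No procedure applied to the $m$ matrices, including exact posterior sampling, improves on it.

For general $p$, the method of [KMP26, Theorems 1.5 and 1.10] achieves weak recovery for all $\delta>\delta_{\rm AMP}$, provided $C(y)$ is bounded below. It therefore succeeds whenever any estimator covered by Theorem 1 does. When the matrices $E(y)$ commute, the same is true of the single-matrix estimator of [KZM25].

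The next result describes the other side of the threshold.

**Theorem 2.** *Assume (A1), and suppose that the law of $y$ has no atoms. Let $m=2K$ and $\mathcal T_\ell(y)=(\arctan y)^{\ell-1}$, so that (A4) and (A5) hold. If $n\le K(d-p)$, then almost surely $D_1,\dots,D_m$ determine the set $\{(y_i,a_ia_i^\top):i\in[n]\}$, which can be computed with two eigendecompositions.*

Together, the two theorems give an all-or-nothing transition. The link below is taken from [DPLB24].

**Corollary 3.** *Let $p=1$, $y=s^2e^{-s^2}$ and $K\ge2$, and take the $2K$ matrices of Theorem 2. The supremum over all unit-norm estimators $\widehat w(D_1,\dots,D_{2K},y)$ satisfies*
$$\lim_{d\to\infty}\ \sup_{\widehat w}\ \mathbb E\langle\widehat w,W\rangle^2=\begin{cases}1,&1<\delta<K,\\ 0,&\delta>K.\end{cases}$$

More samples can hurt because the matrices record only sums. Below the threshold these sums can be disentangled, and above it they cannot. The same proof shows that, for noiseless phase retrieval, the overlap falls from $1$ to at most $Q^*<1$.

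Our third result explains why only $C(y)$ appears in (4). In the *Gaussian model*, $y$ and $W$ have the same (independent) laws as before. Given them, the rows of the design $A^\circ$ are independent, with
$$a_i^\circ\sim\mathcal N\big(0,\ I_d+WE(y_i)W^\top\big).\tag{5}$$

**Theorem 4.** *Assume (A1)–(A5) and $\delta>\lceil m/2\rceil$. On one probability space there exist data $(y,W,A)$ from (1), a matrix $A^\circ$ such that $(y,W,A^\circ)$ follows (5), and a pair $(W',A')$ with $W'^\top W'=I_p$, such that:*

*(a) $A'W'=A^\circ W$ and $|W'-W|+n^{-1/2}|A'-A^\circ|\lesssim n^{-1/100}$ almost surely;*

*(b) $\mathrm{KL}(y,W',A'\,\|\,y,W,A^\circ)=o(n)$;*

*(c) w.h.p., $D_\ell=\frac1nA'^\top\bar Z_\ell A'$ for all $\ell\in[m]$, where the diagonal matrices $\bar Z_\ell$ are functions of $y$.*

**Remark 5.** Assumption (A5) cannot be dropped. Take $K=2$ in Corollary 3, and multiply each $\mathcal T_\ell$ by the indicator of an interval of probability $3/(2\delta)$. The proofs in Appendix D, applied to the roughly $3d/2$ selected samples, recover $\pm W$ however large $\delta$ is.

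**Remark 6.** Without (A5) or any condition on $\delta$, inequality (9) below still shows that w.h.p. each $D_\ell$ is within $O(n^{-1/20})$ of $\frac1nA^{\circ\top}\bar Z_\ell A^\circ$. By Proposition 8 with $(W',A')=(W,A^\circ)$, the bound (4) then holds for every *stable* estimator, meaning that w.h.p. such perturbations change $\widehat W\widehat W^\top$ by $o(1)$.

## 5 Proof techniques

**From approximate to exact equality.** Group the samples into thin slices on which $\mathcal T(y_i)$ is nearly constant. Rotating the samples within a slice barely changes the spectral matrices, and it erases everything about the vectors $W^\top a_i$ except their second moment. This gives an approximate version of Theorem 4.

By Theorem 2, an approximation is not enough, since the error can encode the whole dataset. We remove the error by moving the Gaussian design slightly. This is possible if the derivative of $A\mapsto(D_\ell)_\ell$ is quantitatively surjective, which is the content of the next estimate. For $\Theta\in\mathrm{Sym}_d^m$ and $z\in\mathbb R^m$, write $\Theta(z)=\sum_\ell z_\ell\Theta_\ell$.

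**Proposition 7.** *Let $z_1,\dots,z_n\in\mathbb R^m$ be deterministic and uniformly bounded. Suppose that their empirical law converges to a law $\nu$ that gives no mass to any proper linear subspace. Let $u_i\sim\mathcal N(0,I_d)$ be i.i.d., and let $n/d\to\delta>\lceil m/2\rceil$. Then, for every fixed $c>0$, w.h.p.*
$$\frac1d\sum_{i=1}^n|\Theta(z_i)u_i|^2\ge d^{-c}|\Theta|^2\qquad\text{for all }\Theta\in\mathrm{Sym}_d^m .$$

Without symmetry, this would require $\delta\ge m$. We gain the factor of two from a block-sparse design, in which each off-diagonal block of $\Theta$ is tested from both sides. Subharmonicity transfers this to the Gaussian design, except on a subspace of dimension $o(d^2)$. Then $O(\log\log d)$ small batches of fresh rows eliminate that subspace. The proof is in Appendix A, and Theorem 4 is deduced in Appendix B.

**A converse that tolerates relative entropy $o(n)$.** The remaining ingredient is proved in Appendix C.

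**Proposition 8.** *Assume (A2) and (A3). Let $(y,W,A^\circ)$ follow (5), and let $(W',A')$ satisfy (a) and (b) of Theorem 4. For every function $\widehat W(y,A')\in\mathbb R^{d\times p}$ with $\|\widehat W\|\le1$ and every unit vector $v$,*
$$\limsup_{d\to\infty}\mathbb E|\widehat W^\top W'v|^2\le v^\top Q^*v .$$

We add a weak Gaussian side channel, a standard device for making posterior overlaps concentrate [Bar21]. Integration by parts then gives the fixed-point equation in the Gaussian model. Mutual information is insensitive to the perturbation in (a) and (b), so the bound carries over to $(W',A')$.

**Proof of Theorem 1.** Apply the estimator to $y$ and the matrices $\frac1nA'^\top\bar Z_\ell A'$. The result is a function of $(y,A')$, and by (c) it equals $\widehat W$ w.h.p. Overlaps are bounded and $|W'-W|\to0$, so Proposition 8 gives (4). The last claim follows from Lemma C.1. ∎

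## 6 Concluding remarks

When $\delta>\lceil m/2\rceil$, the limits of spectral methods are already present in the matrices they form. Below that threshold, the matrices can contain the entire dataset up to signs.

Two points are left open. We prove that the threshold is sharp only for even $m\ge4$. For $p>1$, known algorithms match the resulting weak recovery threshold, but we do not show that the whole matrix $Q^*$ is attained.

## Appendix A. Proof of Proposition 7

Let $K=\lceil m/2\rceil$ and $j_*=\lceil3\log\log d\rceil$. Fix $\xi\in(0,1)$ with $K(1+2\xi)+\xi<\delta$. We select disjoint batches of rows: batch $0$ has $\lceil K(1+2\xi)d\rceil$ rows, and batch $j\in[j_*]$ has $k_j=\lfloor2^{-j}\xi d\rfloor$ rows.

We require that the empirical law of the $z_i$ in batch $0$ tends to $\nu$, and that $k_j^{-1}\sum z_iz_i^\top\succeq c_0I$ in every other batch, for a constant $c_0>0$. Since $\int zz^\top d\nu\succ0$, a random selection has these properties w.h.p., by Hoeffding's inequality for sampling without replacement. Fix such a selection, and define
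$$\mathcal L_j\Theta=d^{-1/2}\big(\Theta(z_i)u_i\big)_{i\in\text{batch }j}.$$
Each $\mathcal L_j$ satisfies $\|\mathcal L_j\|\lesssim1$ with probability at least $1-e^{-d}$. Constants in this appendix do not depend on $j$.

**Lemma A.1.** *The expected number of singular values of $\mathcal L_0$ in $[0,1/\log d]$ is $o(d^2)$.*

*Proof.* Write $\mathcal L_0=\mathcal L(U)$, where $U$ has the $u_i$ of batch $0$ as rows. The map $U\mapsto\mathcal L(U)$ is linear, and we extend it to complex $U$ and complex symmetric $\Theta$. Fix $\beta>0$.

*Step 1: a block pattern.* Almost surely, $2K$ independent draws from $\nu$ span $\mathbb R^m$. So, for some $c_1>0$, they satisfy $\sum\zeta\zeta^\top\succeq c_1^2I$ with probability more than $1-\beta$. Partition a cube containing all the $z_i$ into finitely many $\nu$-continuity cells of diameter at most $\rho$, where $\rho$ will depend only on $\xi$ and $c_1$.

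Draw $\zeta_{ag}$ independently from $\nu$, for $a\in[L]$ and $g\in[K]$. Call a pair $(a,b)$ *good* if
$$\sum_g(\zeta_{ag}\zeta_{ag}^\top+\zeta_{bg}\zeta_{bg}^\top)\succeq c_1^2I .$$
By the law of large numbers, for a large constant $L$ there is a realization with at most $2\beta L^2$ bad pairs and at most $(1+\xi/4)KL\,\nu(\mathcal C)$ points in each cell $\mathcal C$. Fix it.

Since $(1+\xi/4)(1+\xi)<1+2\xi$, for large $d$ we can choose disjoint sets $R_{ag}$ of $\lceil(1+\xi)d/L\rceil$ rows of batch $0$, with $|z_i-\zeta_{ag}|\le\rho$ for $i\in R_{ag}$. Split $[d]$ into blocks $I_1,\dots,I_L$ of size $d/L+O(1)$, and let $\mathcal P=\bigcup_{a,g}R_{ag}\times I_a$. Let $\mathcal V$ consist of the tuples $\Theta$ whose blocks $\Theta^{ab}$ vanish for all bad pairs. Its codimension is at most $3\beta md^2$.

*Step 2: the sparse design.* Let $U',U''$ be standard Gaussian on $\mathcal P$ and zero elsewhere. Let $U^{\rm off}$ be standard Gaussian off $\mathcal P$ and zero on it, with all three independent. Put $V=(U'+\mathrm iU'')/2$.

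W.h.p., every block $R_{ag}\times I_a$ of $V$ has its singular values in $\sqrt{d/L}\,[c_\xi,c'_\xi]$, where $0<c_\xi<c'_\xi$ depend only on $\xi$. For $\Theta$ in the complexification of $\mathcal V$, symmetry gives $|\Theta^{ab}(\zeta)|=|\Theta^{ba}(\zeta)|$. Hence
$$\sum_{a,b,g}|\Theta^{ba}(\zeta_{ag})|^2=\frac12\sum_{a,b,g}\big(|\Theta^{ba}(\zeta_{ag})|^2+|\Theta^{ba}(\zeta_{bg})|^2\big)\ge\frac{c_1^2}2|\Theta|^2 .$$
Replacing each $z_i$ by its $\zeta_{ag}$ and bounding the error, we obtain
$$|\mathcal L(V)\Theta|\ge L^{-1/2}\big(c_\xi c_1/\sqrt2-c'_\xi\rho\big)|\Theta|=:c_2|\Theta| .$$
Choose $\rho$ so that $c_2>0$.

*Step 3: subharmonicity.* For every $\theta$, the matrix $U_\theta=U^{\rm off}+U'\cos\theta+U''\sin\theta$ has the law of $U$. Consider the matrix polynomial
$$\mathsf L(t)=\mathcal L(V+tU^{\rm off}+t^2\overline V)\big|_{\mathcal V},\qquad t\in\mathbb C .$$
It satisfies $\mathsf L(e^{\mathrm i\theta})=e^{\mathrm i\theta}\mathcal L(U_\theta)|_{\mathcal V}$. By Cauchy–Binet, $\det(\mathsf L^*\mathsf L)$ is a sum of squared moduli of polynomials, so its logarithm is subharmonic.

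Let $\sigma_r(\theta)$ be the singular values of $\mathcal L(U_\theta)|_{\mathcal V}$. W.h.p. they are bounded by a constant $\bar\sigma$, uniformly in $\theta$. The mean value inequality at $t=0$ then gives
$$\frac1{2\pi}\int_0^{2\pi}\sum_r\log\frac{\bar\sigma}{\sigma_r(\theta)}\,d\theta\le md^2\log\frac{\bar\sigma}{c_2}.$$
All terms are nonnegative, so the average over $\theta$ of $\#\{r:\sigma_r(\theta)\le1/\log d\}$ is $O(d^2/\log\log d)$. Take expectations and use interlacing. The quantity in the lemma is at most $3\beta md^2+o(d^2)$, and $\beta$ is arbitrary. ∎

**Lemma A.2.** *Let $j\in[j_*]$, $k=k_j$ and $r=k/d$. Let $\mathcal N\subseteq\mathrm{Sym}_d^m$ be a deterministic subspace of dimension $N$. There is a subspace $\mathcal N'\subseteq\mathcal N$, depending on batch $j$, with $\mathbb E\dim\mathcal N'\lesssim N^2/(r^4d^2)$, such that with probability at least $1-3e^{-ck}$,*
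$$|\mathcal L_j\Theta|\gtrsim r\operatorname{dist}(\Theta,\mathcal N')\qquad\text{for all }\Theta\in\mathcal N .$$

*Proof.* Let $\Theta^1,\dots,\Theta^N$ be an orthonormal basis of $\mathcal N$. The matrix $\Omega=\sum_{a,\ell}(\Theta^a_\ell)^2$ has trace $N$. Let $P_F$ project onto its top $\lfloor c_3k\rfloor$ eigenvectors, and put $P=I-P_F$. Then $\|P\Omega P\|\le N/(c_3k)$.

The vectors $z_i\otimes P_Fu_i$ are independent and uniformly sub-Gaussian. They lie in a space of dimension at most $mc_3k$, on which their average covariance is at least $c_0I$. So, for small $c_3$, with probability at least $1-3e^{-ck}$ we have $\|\mathcal L_j\|\lesssim1$ and
$$|\mathcal L_j(P_F\Theta P_F)|^2\ge\tfrac12c_0r\,|P_F\Theta P_F|^2\quad\text{for all }\Theta.\tag{6}$$
Outside this event, set $\mathcal N'=\{0\}$.

Consider the quadratic form $Y(\Theta)=k^{-1}\sum_i|P\Theta(z_i)u_i|^2$ on $\mathcal N$. It satisfies $\mathbb EY(\Theta)\ge c_0|P\Theta|^2$ and $|\mathcal L_j\Theta|^2\ge rY(\Theta)$. Put $\Omega_i=\sum_a\Theta^a(z_i)^2\preceq|z_i|^2\Omega$. Since $\operatorname{Var}(u^\top Mu)\le2|M|^2$, the matrix of $Y$ satisfies
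$$\mathbb E|Y-\mathbb EY|^2\le\frac2{k^2}\sum_{i,a,b}|\Theta^a(z_i)P\Theta^b(z_i)|^2=\frac2{k^2}\sum_i|P\Omega_iP|^2\lesssim\frac{N^2}{k^2}.$$
Let $\tau=c_4r$. Then $Y-\mathbb EY\succeq-\tau I$ on a subspace $\mathcal M\subseteq\mathcal N$ whose expected codimension is $\lesssim N^2/(k\tau)^2$. Take $\Theta\in\mathcal M$. There are two cases.

- If $c_0|P\Theta|^2\ge2\tau|\Theta|^2$, then $|\mathcal L_j\Theta|^2\ge r\tau|\Theta|^2$.
- Otherwise, symmetry gives $|\Theta-P_F\Theta P_F|\le2|P\Theta|\le\sqrt{8\tau/c_0}\,|\Theta|$. For small $c_4$, (6) then gives $|\mathcal L_j\Theta|\gtrsim\sqrt r\,|\Theta|$.

Thus $|\mathcal L_j\Theta|\ge c_5r|\Theta|$ on $\mathcal M$. Let $\mathcal N'$ be spanned by the singular vectors of $\mathcal L_j|_{\mathcal N}$ with singular value below $c_5r$. Its dimension is at most the codimension of $\mathcal M$. ∎

*Proof of Proposition 7.* Let $\mathcal N_0$ be spanned by the singular vectors counted in Lemma A.1. Conditioning on the earlier batches, obtain $\mathcal N_j$ from $\mathcal N_{j-1}$ by Lemma A.2. Put $b_j=\dim\mathcal N_j/d^2$, so that $\mathbb E[b_j\mid\text{earlier batches}]\lesssim16^jb_{j-1}^2$.

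Choose $t_0=t_0(d)\to0$ with $b_0\le t_0$ w.h.p., and let $t_j=t_{j-1}^{3/2}$. By Markov's inequality,
$$\mathbb P(b_j>t_j\text{ for some }j)\lesssim o(1)+\sum_{j\ge1}16^jt_{j-1}^{1/2}\to0 .$$
Since $(3/2)^{j_*}\ge(\log d)^{1.2}$, we have $t_{j_*}<d^{-2}$. So $\mathcal N_{j_*}=\{0\}$ w.h.p.

For any $\Theta$, we have $\operatorname{dist}(\Theta,\mathcal N_0)\le|\mathcal L_0\Theta|\log d$. Applying Lemma A.2 to the projection of $\Theta$ onto $\mathcal N_{j-1}$ gives
$$\operatorname{dist}(\Theta,\mathcal N_j)\lesssim2^j\big(\operatorname{dist}(\Theta,\mathcal N_{j-1})+|\mathcal L_j\Theta|\big).$$
Therefore $|\Theta|\le e^{O(j_*^2)}\max_j|\mathcal L_j\Theta|$, and $e^{O(j_*^2)}=d^{o(1)}$. ∎

## Appendix B. Proof of Theorem 4

Throughout, $\alpha=n^{-1/20}$ and $\gamma=n^{-1/100}$.

### B.1 Slicing

By (A4), $\mathbb R$ splits into $H=O(n^{3/4})$ intervals, on each of which $\mathcal T$ varies by at most $n^{-3/4}$. Let $\bar z_i$ be the value of $\mathcal T$ at a chosen point of the interval containing $y_i$. Put $Z_\ell=\operatorname{diag}(\mathcal T_\ell(y_i))_i$ and $\bar Z_\ell=\operatorname{diag}(\bar z_{i\ell})_i$. Then $|Z-\bar Z|\le n^{-1/4}$. A *slice* is the set of samples whose labels lie in one interval.

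Let $(s_i,y_i)$ be i.i.d. copies of $(s,y)$. Given these, draw $s_i^\circ\sim\mathcal N(0,C(y_i))$ independently. Stack the vectors into $S,S^\circ\in\mathbb R^{n\times p}$, and set $\omega=(y,S,S^\circ)$. Let $S_h,S_h^\circ$ be the rows in slice $h$, with $p\times p$ Gram matrices $G_h,G_h^\circ$. Minimizing over orthogonal $O_h$,
$$\min_{O_h}|S_h-O_hS_h^\circ|^2=\operatorname{tr}G_h+\operatorname{tr}G_h^\circ-2\|G_h^{1/2}G_h^{\circ1/2}\|_1\le|G_h^{1/2}-G_h^{\circ1/2}|^2\le\|G_h-G_h^\circ\|_1 .$$
The last step is the Powers–Størmer inequality [PS70].

Each $G_h-G_h^\circ$ is a sum of $n$ i.i.d. centered terms, and $\sum_h\mathbb E|G_h-G_h^\circ|^2\lesssim n$. So the block-diagonal matrix $O=O(\omega)$ of minimizers satisfies $\mathbb E|S-OS^\circ|^2\lesssim\sqrt{Hn}\lesssim n^{7/8}$. It commutes with every $\bar Z_\ell$. With $\mathsf S_0=S/\sqrt n$ and $\mathsf S_1=OS^\circ/\sqrt n$, we get
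$$|\mathsf S_0-\mathsf S_1|\le\alpha\quad\text{w.h.p.}\tag{7}$$

Let $x=(\Xi_0,\Xi)\in\mathbb R^{d\times p}\times\mathbb R^{n\times d}$ have i.i.d. $\mathcal N(0,1/n)$ entries, independent of $\omega$. Define
$$W(x)=\Xi_0(\Xi_0^\top\Xi_0)^{-1/2},\qquad X(x,\mathsf S)=\mathsf SW^\top+\Xi(I-WW^\top),\qquad f(x,\mathsf S,Z)=(X^\top Z_\ell X)_{\ell\in[m]} .$$
We realize the two models as
$$W=W(x),\qquad A=\sqrt n\,X(x,\mathsf S_0),\qquad A^\circ=\sqrt n\,O^\top X(x,\mathsf S_1).\tag{8}$$
These have the required laws, because $O^\top\Xi$ is again Gaussian and independent of $(\omega,\Xi_0)$. Write $f_0=f(\cdot,\mathsf S_0,Z)$ and $f_1=f(\cdot,\mathsf S_1,\bar Z)$. Then $f_0(x)=(D_\ell)_\ell$ and $f_1(x)=(\frac1nA^{\circ\top}\bar Z_\ell A^\circ)_\ell$.

### B.2 Derivatives

Call $(x,\mathsf S,Z)$ *bounded* if $\Xi_0$, $(\Xi_0^\top\Xi_0)^{-1}$, $\Xi$, $\mathsf S$ and all $Z_\ell$ have operator norm at most a fixed large constant. For a linear map $L$, let $\|L\|_\star=\|L\|+n^{-1/2}\|L\|_{\rm HS}$. Note that $\|L_1LL_2\|_\star\le\|L_1\|\|L\|_\star\|L_2\|$.

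**Lemma B.1.** *At bounded points, $\|f'\|\lesssim1$, $\|f''[h,\cdot]\|_\star\lesssim|h|$ and $\|\nabla^2\langle\Theta,f\rangle\|_\star\lesssim|\Theta|$.*

*Proof.* First treat $W$ as a free variable. Then $f$ is a fixed noncommutative polynomial in bounded matrices, which gives the first bound.

Each of the other two maps is a sum of boundedly many maps $g\mapsto B_1gB_2$, where $g$ is a component of the argument or its transpose. One of $B_1,B_2$ is a product of bounded matrices, so it has Frobenius norm $\lesssim\sqrt n$. The other also contains one component of $h$ (respectively $\Theta$), so it has Frobenius norm $\lesssim|h|$ (respectively $\lesssim|\Theta|$). Such a map has operator norm $\|B_1\|\|B_2\|$ and Hilbert–Schmidt norm $|B_1||B_2|$, as required.

Finally, $\Xi_0\mapsto W$ has bounded first and second derivatives. The extra term from the chain rule depends only on the $\Xi_0$-component of the argument. It thus has rank at most $pd$, and its $\star$-norm is comparable to its operator norm. ∎

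Suppose that (7) holds and that $(x,\mathsf S_0,Z)$ and $(x,\mathsf S_1,\bar Z)$ are bounded. Integrating along the segment between them gives
$$|f_0(x)-f_1(x)|+\|f_0'(x)-f_1'(x)\|_\star\lesssim\alpha.\tag{9}$$

**Lemma B.2.** *Let $J=f_1'(x)$. W.h.p., $|J^*\Theta|\ge\gamma|\Theta|$ for all $\Theta\in\mathrm{Sym}_d^m$.*

*Proof.* Work in an orthonormal basis $[W,W_\perp]$. There $X=[\mathsf S_1,U]$, where $U=\Xi W_\perp$ is Gaussian and independent of $(\omega,W)$. Split $\Theta_\ell$ into the corresponding blocks, and write $\sum_\ell\bar Z_\ell X\Theta_\ell=[R_1,R_2]$, where
$$R_1=\sum_\ell\bar Z_\ell(\mathsf S_1\Theta_\ell^{11}+U\Theta_\ell^{21}),\qquad R_2=\sum_\ell\bar Z_\ell(\mathsf S_1\Theta_\ell^{12}+U\Theta_\ell^{22}).$$
A variation $\dot X$ changes $\langle\Theta,f_1\rangle$ by $2\langle[R_1,R_2],\dot X\rangle$. Varying $\Xi$ produces any $\dot X=[0,\dot U]$. The variation $\dot\Xi_0=W_\perp L(\Xi_0^\top\Xi_0)^{1/2}$ produces $\dot X=[-UL,\,(\mathsf S_1-\Xi W)L^\top]$. Hence, w.h.p.,
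$$|R_2|+|U^\top R_1|\lesssim|J^*\Theta| .$$

In each slice of size $n_h>p$, choose $n_h-p$ orthonormal vectors orthogonal to the columns of $\mathsf S_1$. Let $\Pi$ have these $n-o(n)$ vectors as rows. Then $\Pi\bar Z_\ell=Z'_\ell\Pi$ with $Z'_\ell$ diagonal, and so
$$\Pi R_2=\sum_\ell Z'_\ell(\Pi U)\Theta^{22}_\ell .$$
The empirical law of the new weights tends to the law of $\mathcal T(y)$, and $\Pi U$ is Gaussian. By (A5), Proposition 7 applies conditionally on $\omega$. It gives $|\Theta^{22}|\lesssim n^{1/200}|R_2|$ w.h.p.

The Gram matrix of $\mathcal K=[\bar Z_1\mathsf S_1,\dots,\bar Z_m\mathsf S_1]$ converges to $\mathbb E[\mathcal T(y)\mathcal T(y)^\top\otimes C(y)]$, which is positive definite by (A3) and (A5). The Gram matrix of $U^\top\mathcal K$ converges to $\delta^{-1}$ times the same limit. Therefore, w.h.p.,
$$|\Theta^{12}|\lesssim|R_2|+|\Theta^{22}|,\qquad|\Theta^{11}|\lesssim|U^\top R_1|+|\Theta^{12}| .$$
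Altogether $|\Theta|\lesssim n^{1/200}|J^*\Theta|$. ∎

### B.3 The transport map

Fix $\omega$. Let $\mathcal G$ be the set of $x$ at which both points in (9) are bounded and the conclusion of Lemma B.2 holds. Set $\mathcal G=\emptyset$ if (7) fails. Then $x\in\mathcal G$ w.h.p. Lemma B.1 and (9) remain valid within a small constant distance of $\mathcal G$. So, for small $c>0$, we have $\|(JJ^*)^{-1}\|\le4\gamma^{-2}$ on the open $2c\gamma$-neighborhood $\mathcal G^+$ of $\mathcal G$.

For $x\in\mathcal G^+$ and $J=f_1'(x)$, consider the map
$$\Theta\mapsto\Theta-(JJ^*)^{-1}\big(f_1(x+J^*\Theta)-f_0(x)\big).$$
Its value at $0$ has norm $\lesssim\alpha\gamma^{-2}$, and its derivative has norm $\lesssim\gamma^{-2}|\Theta|$. Since $\alpha\gamma^{-4}=n^{-1/100}$, it contracts a ball of radius $O(\alpha\gamma^{-2})$ into its interior. The fixed point $\Theta(x)$ is smooth by the implicit function theorem. The displacement $V(x)=J^*\Theta(x)$ satisfies
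$$f_1(x+V(x))=f_0(x),\qquad|V|\lesssim\alpha\gamma^{-2}.\tag{10}$$

Let $\mathcal A$ be the Hessian of $\langle\Theta,f_1\rangle$ at $x$, with $\Theta=\Theta(x)$ held fixed, and let $J_1=f_1'(x+V)$. Then $V'=\mathcal A+J^*\Theta'$, and differentiating (10) gives
$$J_1J^*\Theta'=f_0'(x)-J_1-J_1\mathcal A .$$
By Lemma B.1 and (9), both $\mathcal A$ and the right side have $\star$-norm $\lesssim\alpha\gamma^{-2}$. Also $\|(J_1J^*)^{-1}\|\lesssim\gamma^{-2}$, because $\|J_1-J\|=o(\gamma^2)$. Hence $\|V'\|_\star\lesssim\alpha\gamma^{-4}$.

Let $F=(1-\operatorname{dist}(\cdot,\mathcal G)/(c\gamma))_+V$, extended by zero. This map is Lipschitz on the whole space, and almost everywhere
$$|F|+\|F'\|_\star\lesssim n^{-1/100}.$$
In particular, $x\mapsto x'=x+F(x)$ is a bi-Lipschitz bijection. A change of variables followed by Gaussian integration by parts gives, for each $\omega$,
$$\mathrm{KL}(x'\,\|\,x)=\mathbb E\Big[\frac n2|F|^2+\operatorname{tr}F'-\log\det(I+F')\Big]\le\mathbb E\Big[\frac n2|F|^2+\|F'\|_{\rm HS}^2\Big]\lesssim n^{49/50}.$$
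The first inequality uses the power series of $\log\det$ and $\|F'\|\le1/2$.

Set $W'=W(x')$ and $A'=\sqrt n\,O^\top X(x',\mathsf S_1)$. Then $A'W'=S^\circ=A^\circ W$, and the bound on $|F|$ gives (a). Comparing with (8), data processing gives (b). For $x\in\mathcal G$, equation (10) is (c). ∎

## Appendix C. Proof of Proposition 8

### C.1 The fixed point

**Lemma C.1.** *For $\kappa\ge0$, the set $\{B\succeq0:B\preceq2\kappa I+\delta\Gamma(B)\}$ has a largest element $B_\kappa$, which satisfies the relation with equality. As $\kappa\downarrow0$, $B_\kappa\to B_0=B^*$. If $\delta\le\delta_{\rm AMP}$, then $B^*=0$.*

*Proof.* For $B\succ0$ we have $(I+BC)^{-1}B=(B^{-1}+C)^{-1}$, so the integrand of $\Gamma$ is monotone in $B$. At $B=bI$ it is at most $bI+C$. Thus $\Gamma$ is finite, continuous and monotone. Since $C\succ0$ almost surely, dominated convergence gives $\Gamma(bI)/b\to0$ as $b\to\infty$.

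So $2\kappa I+\delta\Gamma(bI)\prec bI$ for all $b\ge b_0$. By monotonicity, every element of the set has norm less than $b_0$. The iterates of $B\mapsto2\kappa I+\delta\Gamma(B)$ started at $b_0I$ decrease, dominate the whole set, and converge to a fixed point. This is $B_\kappa$. Its decreasing limit as $\kappa\downarrow0$ is a fixed point for $\kappa=0$ and dominates $B_0$, so it equals $B_0$.

Suppose that $B=B^*\ne0$, and put $X=B^{1/2}E(y)B^{1/2}$. Then
$$|B|^2=\delta\,\mathbb E\operatorname{tr}\big(X(I+B^{1/2}CB^{1/2})^{-1}X\big)<\delta\,\mathbb E\operatorname{tr}X^2\le\delta\,|B|^2/\delta_{\rm AMP}.$$
The inequality is strict because $X\neq0$ with positive probability, and $B^{1/2}CB^{1/2}$ is positive definite on the range of $B$, which contains that of $X$. Hence $\delta>\delta_{\rm AMP}$. ∎

Write $Q_\kappa=B_\kappa(I+B_\kappa)^{-1}$.

### C.2 The regularized Gaussian model

Fix $\kappa>0$ and $\eta\in(0,1)$, and let $t(y)=(1-\eta)\mathbf 1\{\|C(y)\|\le1/\eta\}$. For any design $A$, define $A_\eta$ by replacing the row $a_i$ with $\sqrt{t(y_i)}\,a_i+\sqrt{1-t(y_i)}\,g_i$, where the $g_i$ are fresh standard Gaussians.

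Then $A_\eta^\circ$ follows (5) with $E_\eta=tE$ in place of $E$, and $C_\eta=I+E_\eta$ has spectrum in $[\eta,1/\eta]$. The corresponding map $\Gamma_\eta$ satisfies $\Gamma_\eta\preceq\Gamma$. Indeed, for $t>0$ and $B\succ0$ its integrand is $tE\big((B^{-1}+I)/t+E\big)^{-1}E$, which increases with $t\in(0,1]$.

For $\lambda,\tau\in[0,\kappa]$, introduce the side channels
$$Y_\lambda=\sqrt{\lambda d}\,W+N_1,\qquad\widetilde Y_\tau=\sqrt{\tau d}\,Wv+N_2,$$
with independent standard Gaussian noise. We use two standard identities [GSV05, PP09]. Let $X$ be a bounded vector observed as $\sqrt\lambda X+N$, along with side information $\mathcal O$, where $N$ is independent of $(X,\mathcal O)$. If $\Sigma_X$ is the posterior covariance, then
$$\partial_\lambda I(X;\sqrt\lambda X+N\mid\mathcal O)=\tfrac12\mathbb E\operatorname{tr}\Sigma_X,\qquad\partial_\lambda\mathbb E\operatorname{tr}\Sigma_X=-\mathbb E|\Sigma_X|^2.\tag{11}$$
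In particular, the posterior covariance $\Sigma$ of $W$, given $Y_\lambda$ and any such side information, satisfies
$$\int_0^\kappa\mathbb E\|\Sigma\|^2d\lambda\le p/d.\tag{12}$$

**Lemma C.2.** *Let $M=\mathbb E[W\mid y,A_\eta^\circ,Y_\lambda,\widetilde Y_\tau]$. Then*
$$\limsup_{d\to\infty}\ \kappa^{-2}\int_0^\kappa\!\!\int_0^\kappa\mathbb E|Mv|^2\,d\lambda\,d\tau\le v^\top Q_\kappa v .$$

*Proof.* By (12), subsequences and Fatou's lemma, it suffices to fix $(\lambda,\tau)$ with $\lambda>0$ and to assume that $\mathbb E\|\Sigma\|\to0$. The two side channels are equivalent to the single channel $Y=\sqrt d\,W\Lambda^{1/2}+N$, where $\Lambda=\lambda I+\tau vv^\top\preceq2\kappa I$.

Let $a_i$ denote the rows of $A_\eta^\circ$, and put $T_i=I-C_\eta(y_i)^{-1}$. The posterior has density proportional to $e^{\mathcal H(w)}$ with respect to the uniform measure, where
$$\mathcal H(w)=\tfrac12\sum_ia_i^\top wT_iw^\top a_i+\sqrt d\,\langle Y,w\Lambda^{1/2}\rangle.\tag{13}$$
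Write $\mathbb E_w$ for the average over a posterior sample $w$, independent of $W$ given the observations. Set
$$Q=M^\top M,\qquad P=I-WW^\top,\qquad s_i=W^\top a_i,\qquad u_i=Pa_i .$$
Since $\mathbb E\|\Sigma\|\to0$,
$$M^\top(W-M),\quad M^\top(w-M),\quad W^\top(w-M)\quad\text{tend to }0\text{ in }L^2.\tag{14}$$
Hence $(w-M)^\top Pw=I-M^\top w-(w-M)^\top WW^\top w$ equals $I-Q+o_{L^2}(1)$.

*Step 1: integration by parts in $W$.* For a fixed $X\in\mathbb R^{d\times p}$, the tangent field $(I-ww^\top)X$ on $\{w^\top w=I\}$ has divergence $-(d-p)\operatorname{tr}(w^\top X)$. To see this, note that its derivative in a direction $e$ is $-(ew^\top+we^\top)X$. This vanishes for $e=w\Omega$ with $\Omega$ antisymmetric, and the directions with $w^\top e=0$ contribute the stated trace.

Take $X=ML$ for arbitrary $L\in\mathbb R^{p\times p}$, and integrate against the posterior. We find that $M^\top P\nabla\mathcal H(W)$ has conditional mean $(d-p)Q$. So, for every smooth real function $\phi$,
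$$\mathbb E[\phi(Q)Q]=\frac1d\sum_i\mathbb E[\phi(Q)M^\top u_is_i^\top T_i]+\frac1{\sqrt d}\,\mathbb E[\phi(Q)M^\top PN]\Lambda^{1/2}+o(1).\tag{15}$$

*Step 2: integration by parts in the noise.* Given all other variables, $u_i\sim\mathcal N(0,P)$. The derivative of $M$ with respect to $a_i$ in a direction $e$ is
$$\partial_eM=\mathbb E_w\big[(w-M)\,e^\top wT_iw^\top a_i\big].$$
Let $\psi(Q,y_i)$ be a bounded matrix function with bounded derivative in $Q$. Gaussian integration by parts gives
$$\mathbb E[\psi M^\top u_is_i^\top]=\mathbb E\big[\psi\,\mathbb E_w[(w-M)^\top PwT_iw^\top a_i]\,s_i^\top\big]+o(1).$$
The error consists of derivatives of $\psi$ along the columns $e$ of $PM$. These have $|e|\le1$, and $M^\top\partial_eM$ contains the factor $M^\top(w-M)$. So the error vanishes by (14) and Hölder's inequality, as $w^\top a_i$ has the law of $s_i$.

Using (14) again, together with $M^\top a_i=M^\top u_i+M^\top Ws_i$, we get
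$$\mathbb E[\psi M^\top u_is_i^\top]=\mathbb E\big[\psi\,(I-Q)T_i(M^\top u_i+Qs_i)s_i^\top\big]+o(1).$$
Write $E_i=E_\eta(y_i)$. The matrix $I-(I-Q)T_i=(I+QE_i)C_\eta(y_i)^{-1}$ has a uniformly bounded inverse on $0\preceq Q\preceq I$. Take $\psi$ to be $\phi(Q)$ times this inverse. Then
$$\mathbb E[\phi(Q)M^\top u_is_i^\top T_i]=\mathbb E\big[\phi(Q)(I-Q)E_i(I+QE_i)^{-1}Qs_is_i^\top T_i\big]+o(1),$$
where we carried the factor $T_i$, which depends only on $y_i$, through the computation. The error is the same for all $i$, by exchangeability. The same argument for the columns of $N$ gives
$$d^{-1/2}\,\mathbb E[\phi(Q)M^\top PN]=\mathbb E[\phi(Q)(I-Q)]\Lambda^{1/2}+o(1).$$

*Step 3: the fixed point.* Insert both formulas into (15). The law of large numbers holds uniformly over $0\preceq Q\preceq I$, and $\mathbb E[s_is_i^\top T_i\mid y_i]=E_i$. Therefore $\mathbb E[\phi(Q)\Delta(Q)]\to0$, where
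$$\Delta(Q)=Q-(I-Q)\big(\Lambda+\delta\,\mathbb E_y[E_\eta(I+QE_\eta)^{-1}QE_\eta]\big).$$
Taking $\phi$ to be each entry of $\Delta$ shows that $Q$ approaches the zero set of $\Delta$ in probability.

At such a zero, $I$ is the product of $I-Q$ with another matrix, so $I-Q$ is invertible. Let $B=(I-Q)^{-1}Q$. Since $I+QE_\eta=(I-Q)(I+BC_\eta)$, the equation $\Delta(Q)=0$ reads $B=\Lambda+\delta\Gamma_\eta(B)$. Lemma C.1 gives $B\preceq B_\kappa$, and hence $Q\preceq Q_\kappa$. Finally, $|Mv|^2=v^\top Qv\le1$. ∎

### C.3 Transfer to $(W',A')$

Define $A'_\eta$, $Y'_\lambda$ and $\widetilde Y'_\tau$ from $(W',A')$, using the same noise as above. Consider the observations
$$\mathcal O_1=(y,A',Y'_\lambda),\qquad\mathcal O_2=(y,A'_\eta,Y'_\lambda),\qquad\mathcal O_3=(y,A^\circ_\eta,Y_\lambda),$$
and the mutual informations
$$i_1=I(W';\widetilde Y'_\kappa\mid\mathcal O_1),\qquad i_2=I(W';\widetilde Y'_\kappa\mid\mathcal O_2),\qquad i_3=I(W;\widetilde Y_\kappa\mid\mathcal O_3).$$
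All $o(n)$ terms below are uniform in $\lambda\in[0,\kappa]$.

*Step 1: overlap bounds information.* Let $M'$ and $\Sigma'$ be the mean and covariance of $W'$ given $\mathcal O_1$. Then $\mathbb E|\widehat W^\top W'v|^2\le\mathbb E|M'v|^2+p\,\mathbb E\|\Sigma'\|$. By (11),
$$i_1\le\frac{\kappa d}2\big(1-\mathbb E|M'v|^2\big)\le\frac{\kappa d}2\big(1-\mathbb E|\widehat W^\top W'v|^2+p\,\mathbb E\|\Sigma'\|\big).\tag{16}$$

*Step 2: regularization costs little.* The chain rule gives
$$i_2\le i_1+I(W';A'\mid y,A'_\eta,Y'_\lambda)\le i_1+I(W';A'\mid y,A'_\eta).$$
Let $P_0$ be the law under which the labels, a uniform frame and a standard Gaussian design are independent. This law is preserved by $A\mapsto A_\eta$, and under it the conditional law of $A$ given $(y,W,A_\eta)$ does not involve $W$. The chain rule for relative entropy therefore gives
$$I(W';A'\mid y,A'_\eta)\le\mathrm{KL}(y,W',A'\,\|\,P_0)-\mathrm{KL}(y,W',A'_\eta\,\|\,P_0).$$

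Let $\mathrm{kl}(C)=\frac12(\operatorname{tr}C-p-\log\det C)$. The density of (5) with respect to $P_0$ is a function of $(y,A^\circ W)$. So, by (a) and (b), the first term equals $n\,\mathbb E\,\mathrm{kl}(C)+o(n)$. Given $y$, the rows of $A'_\eta W'$ are independent $\mathcal N(0,C_\eta(y_i))$ vectors. By data processing, the second term is at least $n\,\mathbb E\,\mathrm{kl}(C_\eta)$. Thus
$$i_2\le i_1+nk_\eta+o(n),\qquad k_\eta=\mathbb E[\mathrm{kl}(C)-\mathrm{kl}(C_\eta)].\tag{17}$$
Convexity gives $0\le\mathrm{kl}(C_\eta)\le\mathrm{kl}(C)$. By (A3) and dominated convergence, $k_\eta\to0$ as $\eta\to0$.

*Step 3: the perturbation costs little.* Let $\mu_{\mathcal O}$ be the posterior of the regularized Gaussian model, given by (13) with $\tau=0$ and evaluated at an arbitrary observation $\mathcal O$. Let $\iota(w_0,\mathcal O)$ be the relative entropy of the law of $\widetilde Y_\kappa$ given $W=w_0$ with respect to its mixture under $\mu_{\mathcal O}$. Explicitly,
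$$\iota(w_0,\mathcal O)=\kappa d-\mathbb E_{N_2}\log\int\exp\big(\kappa d\langle w_0v,wv\rangle+\sqrt{\kappa d}\,\langle N_2,wv\rangle\big)\,\mu_{\mathcal O}(dw).$$
Then $i_3=\mathbb E\,\iota(W,\mathcal O_3)$. The difference $\mathbb E\,\iota(W',\mathcal O_2)-i_2$ is the mean relative entropy between the mixture under the true posterior of $W'$ and the mixture under $\mu_{\mathcal O_2}$. By data processing and (b), it is $o(n)$.

The function $\iota$ is $\kappa d$-Lipschitz in $w_0$. Replacing $\mathcal O_3$ by $\mathcal O_2$ changes it by at most twice the supremum of the change in (13). That supremum is
$$\lesssim\|A'_\eta-A^\circ_\eta\|\big(\|A'_\eta\|+\|A^\circ_\eta\|\big)+d\,|W'-W|,$$
which has mean $o(n)$ by (a). Hence
$$i_3\le i_2+o(n).\tag{18}$$

*Step 4: conclusion.* By (11) and Lemma C.2, the average of $i_3$ over $\lambda\in[0,\kappa]$ is at least $\frac{\kappa d}2(1-v^\top Q_\kappa v-o(1))$. By (12), the average of $\mathbb E\|\Sigma'\|$ tends to zero. Averaging (16)–(18) over $\lambda$ yields
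$$\limsup_{d\to\infty}\mathbb E|\widehat W^\top W'v|^2\le v^\top Q_\kappa v+\frac{2\delta k_\eta}\kappa .$$
Let $\eta\to0$ and then $\kappa\to0$, and apply Lemma C.1. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* The numbers $t_i=\arctan y_i$ are distinct almost surely. Let $Z=\operatorname{diag}(t_i)$ and $V=[A,ZA,\dots,Z^{K-1}A]$.

We claim that $V$ has rank $n$. The matrix $U=AW_\perp$ is Gaussian and independent of $y$, and the columns of $[U,ZU,\dots,Z^{K-1}U]$ lie in the column span of $V$. The minors of this matrix are polynomials in $U$, so it suffices to exhibit one $U$ for which its rank is $n$. Take the rows of $U$ to be standard basis vectors of $\mathbb R^{d-p}$, each used at most $K$ times. The matrix then splits into Vandermonde blocks of full row rank, which proves the claim.

The matrices $V^\top V$ and $V^\top ZV$ are known, since their blocks are $nD_{k+l+1}$ and $nD_{k+l+2}$ for $0\le k,l<K$. Factor $V^\top V=R^\top R$ with $R\in\mathbb R^{n\times Kd}$. Then $V=OR$ for an orthogonal matrix $O$, and
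$$(R^\dagger)^\top V^\top ZV\,R^\dagger=O^\top ZO .$$
This matrix has simple spectrum. Diagonalizing it gives the $t_i$ and the corresponding rows of $O$ up to sign. These determine the rows of $V=OR$, and hence those of $A$, up to sign. ∎

*Proof of Corollary 3.* Let $u(s)=se^{-s^2/2}$, so that $y=u(s)^2$. For every bounded continuous $g$,
$$\mathbb E[(1-s^2)g(y)]=\frac1{\sqrt{2\pi}}\int g(u(s)^2)\,u'(s)\,ds=0,$$
because $u$ vanishes at $\pm\infty$. Thus $C\equiv1$ and $Q^*=0$, and Theorem 1 settles the case $\delta>K$.

Now let $1<\delta<K$. Theorem 2 recovers the pairs $(y_i,\pm a_i)$. Since the link is even, we can search for a unit vector $w$ that reproduces all the labels. For any such $w$, the vector $Aw$ lies in a finite set determined by $AW$.

The column span of $A$ is generated by $AW$ and $d-1$ independent Gaussian vectors in $\mathbb R^n$. As $n>d$, it almost surely contains no element of that finite set other than multiples of $AW$. Since $A$ is injective and $|w|=1$, we conclude that $w=\pm W$. ∎
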